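# Zero temperature dynamics of the finite spherical p = 2 spin glass with slowly drifting couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero temperature dynamics of the spherical $p=2$ spin glass with $N$ spins when its GOE couplings drift as an Ornstein–Uhlenbeck process with correlation time $\tau\ge1$. How slow must the drift be for the system to keep up with its ground state? The static model relaxes in a time $N^{2/3}$, but we prove that the crossover occurs at $\tau\sim N$: the stationary mean excess energy per spin is small compared with the level spacing $N^{-2/3}$ if and only if $\tau\gg N$. For $1\ll\tau\ll N$ it is asymptotic to $0.7364\ldots\,\tau^{-2/3}$. For $\tau\gg N\gg1$ the adiabatic $1/\tau$ law fails, and the excess energy is asymptotic to $\frac1{18}|\mathbb E\chi|\,N^{1/3}\tau^{-1}\ln(\tau/N)$, where $\chi$ has the GOE Tracy–Widom distribution. For $\tau$ of order $N$ we determine it up to constant factors.

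## 1. Introduction and model

The spherical $p=2$ model is the simplest mean-field spin glass that ages. After a quench to zero temperature, its excess energy decays as $3/(8t)$ when $N=\infty$ [1, 2]. Fyodorov, Perret and Schehr [3], referred to as FPS below, found that at finite $N$ this regime ends at $t\sim N^{2/3}$ (see also Ref. [4]). At later times the response function is the Laplace transform of the density of near-extreme eigenvalues,

$$R_{\rm III}(t)=\frac1N\,\mathbb E\sum_{j\ge2}e^{-(\lambda_1-\lambda_j)t}\approx\frac{a_1N^{1/3}}{t^2}\qquad(t\gg N^{2/3}).\tag{1}$$

Here $\lambda_1>\dots>\lambda_N$ are the eigenvalues of the coupling matrix, and $a_1$ is the level repulsion amplitude at the edge, left undetermined in Refs. [3, 5].

The tail (1) is marginal, since its first moment diverges logarithmically. This moment has a physical meaning. Let the couplings form a stationary centered Gaussian process with

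$$\mathbb E\,J_{ij}(t)J_{kl}(t')=\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}N\,e^{-|t-t'|/\tau}.$$

Write the spins as $\sqrt N\,s$ with $|s|=1$, and let them follow the zero temperature dynamics

$$\dot s=(J(t)-z)\,s,\qquad z=s\cdot Js,$$

from an initial condition independent of the couplings. The energy per spin is $-z/2$. For a given spectrum, formal linearization around the instantaneous ground state gives an excess energy $(2N\tau)^{-1}\sum_{j\ge2}(\lambda_1-\lambda_j)^{-2}$. Its average is $(2\tau)^{-1}\int_0^\infty tR_{\rm III}(t)\,dt$, which is infinite. We therefore ask when a finite system can follow its ground state, and what replaces this formula.

Slowly changing bonds were used by Horner [6] to make mean-field spin glass dynamics stationary. The closest work that we know concerns $N=\infty$ at fixed $\tau$. Ferraro et al. [7] solved a linear system with non-symmetric Ornstein–Uhlenbeck couplings and found a stability condition involving Bessel functions. For Hermitian matrix noise, the corresponding tool is the non-crossing expansion of Ref. [8]. The white noise version of our flow is studied in Ref. [9]. That avoided crossings control dissipation under slow driving is familiar in quantum systems [10]. Here we take the long time limit first, and obtain estimates that are uniform in $N$ and $\tau$.

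## 2. Summary of main results

Define

$$\gamma_N(\tau)=\lim_{T\to\infty}\frac1T\int_0^T\mathbb E\,z(t)\,dt,\qquad \overline{\Delta e}=\frac{\mathbb E\lambda_1-\gamma_N(\tau)}2,\qquad\theta=\frac\tau N.$$

The limit exists and is the top Lyapunov exponent of $\dot x=J(t)x$ (Section 3.1). Throughout, $N\ge2$ and $\tau\ge1$. Constants $c,C>0$, including those implicit in $\asymp$ and $O(\cdot)$, depend on neither.

**Theorem 1 (crossover).**

$$\overline{\Delta e}\asymp\begin{cases}\tau^{-2/3},&1\le\tau\le N,\\[2pt] N^{1/3}\,\tau^{-1}\ln(1+\tau/N),&\tau\ge N.\end{cases}$$

*In particular, $N^{2/3}\overline{\Delta e}\to0$ if and only if $\tau/N\to\infty$.*

The scale has a simple interpretation. Two eigenvectors separated by a gap $g$ mix at rate $1/(N\tau g^2)$, while the spins relax at rate $g$. These rates balance at

$$g=\delta:=(N\tau)^{-1/3},$$

which is the typical gap $N^{-2/3}$ when $\tau=N$. On both sides of the crossover the asymptotics can be found exactly.

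**Theorem 2 (slow drift).** *As $\theta\to\infty$, uniformly in $N\ge2$,*

$$\overline{\Delta e}=(1+o(1))\,\frac{a_{1,N}}6\,\frac{N^{1/3}}\tau\ln\frac\tau N,\qquad a_{1,N}=\frac{N^{2/3}}{12}\Big(4-\frac2N-\mathbb E\lambda_1^2\Big)>0.$$

*Moreover $a_{1,N}\to a_1=-\mathbb E\chi/3=0.4021\ldots$ as $N\to\infty$, where $\chi$ has the GOE Tracy–Widom distribution [11].*

The constant $a_1$ is the amplitude in Eq. (1).

For the other regime, let $\nu=\nu(\tau)>-1$ be the order for which the first positive zero of the Bessel function $\mathsf J_\nu$ equals $4\tau$, and put

$$\gamma_\infty(\tau)=\frac{\nu+1}{2\tau}.$$

Let $-\alpha_{\rm Ai}=-2.3381\ldots$ be the first zero of the Airy function. The expansion $4\tau=\nu+\alpha_{\rm Ai}(\nu/2)^{1/3}+O(\nu^{-1/3})$ [12] gives

$$2-\gamma_\infty(\tau)\sim\alpha_{\rm Ai}(2\tau)^{-2/3},\qquad\tau\to\infty.\tag{2}$$

**Theorem 3 (fast drift).** *For $1\le\tau\le N$,*

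$$|\gamma_N(\tau)-\gamma_\infty(\tau)|\le C\,\tau^{-2/3}(\tau/N)^c.$$

*Consequently $\overline{\Delta e}\sim2^{-5/3}\alpha_{\rm Ai}\,\tau^{-2/3}$ whenever $\tau\to\infty$ and $\tau/N\to0$.*

The value $\gamma_\infty$ is what a non-crossing calculation predicts at $N=\infty$. The content of Theorem 3 is that it governs the quenched stationary state in the whole range $\tau=o(N)$.

## 3. Stationary zero temperature dynamics

### 3.1. Stationarity and random matrix input

If $\mathcal U_T$ is the propagator of $\dot x=J(t)x$, then $\int_0^Tz\,dt=\ln|\mathcal U_Ts(0)|$. By rotation invariance, its mean does not depend on $s(0)$. Averaging over a uniform $s(0)$ shows that this mean differs from the subadditive function $\mathbb E\ln\|\mathcal U_T\|$ by an amount bounded in $T$. Hence $\gamma_N$ exists and is the top Lyapunov exponent.

Any limit point of the time-averaged laws of the Feller process $(J,s)$ is stationary, has GOE marginal, and satisfies $\mathbb Ez=\gamma_N$. From now on $\mathbb E$ refers to such a law, and $\|\cdot\|_p$ is the corresponding $L^p$ norm.

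The generator is $\mathcal A=\mathcal S+\tau^{-1}\mathcal L$. Here $\mathcal S=(J-z)s\cdot\nabla_s$, and $\mathcal L$ is the Ornstein–Uhlenbeck operator:

$$\mathcal LJ=-J,\qquad\mathcal Lf(\Psi)=f'(\Psi)\,\mathcal L\Psi+f''(\Psi)\,\Gamma(\Psi),\qquad\Gamma(\Psi)=\tfrac2N\operatorname{Tr}(\nabla_J\Psi)^2.$$

We use the identity $\mathbb E\,\mathcal A\Psi=0$. It follows from Itô's formula, because at fixed $N,\tau$ our test functions and their derivatives grow at most like $\exp({\rm const}\,\|J\|^{3/2})$.

For $R_\zeta=(\zeta-J)^{-1}$ and $m_N=N^{-1}\operatorname{Tr}R_\zeta$, the second order resolvent expansion gives

$$\mathcal LR_\zeta=R_\zeta-(\zeta-2m_N)R_\zeta^2+\tfrac2NR_\zeta^3.\tag{3}$$

Let $\rho$ be the semicircle density on $[-2,2]$, let $m(\zeta)=\int\rho(x)\,dx/(\zeta-x)$, and put $x_j=N^{2/3}(\lambda_j-2)$. We use three known facts.

- **(G1)** $\mathbb P(\|J\|>2+y)\le Ce^{-cNy^{3/2}}$ for $y>0$ [13, Theorem 1 and Eq. (1.4)].
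- **(G2)** There is $y_0>0$ such that $\|m_N(\zeta)-m(\zeta)\|_p\le C_p/(N|\operatorname{Im}\zeta|)$ whenever $0<|\operatorname{Im}\zeta|\le y_0$ and $|\operatorname{Re}\zeta|\le2+|\operatorname{Im}\zeta|$ [14, Theorem 1.1 and Remark 1.3].
- **(G3)** $(x_1,x_2)$ converges in law, with $x_1\to\chi$ [15]. The ordered eigenvalues have a log-concave law, so Borell's lemma [16] then bounds every moment of $x_1$ and $x_2$ uniformly in $N$.

We also need uniform control of small gaps. Put $r_j=x_1-x_j$ and $Y=\sum_{j\ge2}[1+(x_2-x_j)^2]^{-1}$. The following lemma is proved in Appendix A.

**Lemma 1.** *For all $p\ge1$ and $t>0$ we have $\|Y\|_p\le C_p$ and*

$$\mathbb P(r_2\le t)=\tfrac12a_{1,N}t^2+O(t^3),\qquad\mathbb E[Y^p;r_2\le t]\le C_pt^2,\qquad\mathbb E[Y;r_3\le t]\le Ct^3,$$

*the last for $N\ge3$. Moreover $\inf_Na_{1,N}>0$ and $a_{1,N}\to-\mathbb E\chi/3$.*

### 3.2. A test function that follows the edge

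The main difficulty is that $s$ may become almost orthogonal to the top eigenvectors. To control this, define $b=b(J)>\lambda_1$ by

$$\operatorname{Tr}(b-J)^{-3}=N\tau.$$

This is a smooth function of $J$. Moving barriers of this kind come from spectral sparsification [17]. Here the exponent 3 and the level $N\tau$ are chosen to produce an exact cancellation.

Let $w_i$ be the squared component of $s$ along the $i$th eigenvector, and put

$$v_i=\frac\delta{b-\lambda_i},\qquad t_k=\sum_iv_i^k,\qquad F=\sum_iw_iv_i^3,\qquad S=\sum_{j\ge2}v_j^2,$$

$$D=\frac{b-z}\delta=\sum_i\frac{w_i}{v_i},\qquad X=\frac{\lambda_1-z}\delta=D-\frac1{v_1}.$$

Thus $t_3=1$ and $\overline{\Delta e}=\frac12\delta\,\mathbb EX$. Brackets $\langle\cdot\rangle$ denote averages over $i$ with weights $\pi_i=w_iv_i^3/F$. From $t_3=1$ and the Cauchy–Schwarz and Jensen inequalities,

$$v_1t_2\ge1,\qquad t_2t_4\ge1,\qquad t_4\le v_1\le1,\qquad\langle v^{-1}\rangle\le F^{-1/3}\le D.\tag{4}$$

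Finally, set $\omega=1/(\tau\delta)$, $\;\Xi=(\omega+t_2)v_1t_2$ and $\varepsilon=(1-v_1^3)+(1-\pi_1)$. Note that $\Xi\ge t_2\ge1/v_1$.

**Lemma 2.** *Define $B$ and $G\ge0$ by $\mathcal AF=\delta(2D+B)F$ and $\Gamma(F)/\tau=\delta\,GF^2$. For every $(J,s)$,*

$$|B|\le C\,\Xi,\qquad G\le\tfrac43D+C/v_1,\qquad G\le4F^{-1/3}+C,\tag{5}$$

$$G\le\frac4F\sum_{j\ge2}w_jv_j^2+C\varepsilon.\tag{6}$$

*If $\tau\ge N$, then also $\Xi\le2(1+S)^2$ and*

$$|2D+B-2X+2S|\le C(1+S)^2\varepsilon.\tag{7}$$

*Proof.* Applying $\frac12\partial_\zeta^2$ to Eq. (3) gives, at fixed $\zeta$,

$$\mathcal LR^3=\tfrac2N(\operatorname{Tr}R^3)R^2+\big(3+\tfrac4N\operatorname{Tr}R^2\big)R^3-3(\zeta-2m_N)R^4+\tfrac{12}NR^5.$$

The gradient $\nabla_Jb$ is diagonal in the eigenbasis, with entries $q_i=v_i^4/t_4$. Substituting $\zeta=b(J)$ therefore adds the chain rule terms

$$-3(\mathcal Lb)R^4+\tfrac{24}N\Big(\sum_jq_j^2\Big)R^5-\tfrac{48}NR^5\,\nabla_Jb.$$

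Put $\beta_i=1+2\sum_jq_j^2-4q_i\in[-3,3]$. For some scalar $k$, the matrix $\tau^{-1}\mathcal L(\delta^3R_b^3)$ then has eigenvalues

$$\delta\,[\,2v_i^2+(3\omega+4t_2)v_i^3-kv_i^4+12\beta_iv_i^5\,].$$

Its trace vanishes because $t_3$ is constant, and this determines $k$. On the other hand, $\mathcal SF=2\delta(DF-\sum_iw_iv_i^2)$. The terms in $v_i^2$ cancel, and $B=\langle B_i\rangle$ with

$$B_i=3\omega+4t_2-(3\omega+6t_2)\frac{v_i}{t_4}+12v_i\Big(v_i\beta_i-\sum_jq_jv_j\beta_j\Big).$$

By Eq. (4), $|B_i|\le C\Xi$.

If $\tau\ge N$, then $\omega\le1$. Since $t_2\le1+S$, this gives $\Xi\le2(1+S)^2$. Next, $q_1\ge v_1^3$ and $0\le v_1/t_4-1\le t_2(1-v_1^3)$. Hence $B_1=-2t_2+O((1+S)^2\varepsilon)$, while $|B-B_1|\le C\Xi\varepsilon$. Equation (7) now follows from

$$2D-2t_2=2X-2S+2(1-v_1^3)/v_1.$$

We turn to $G$. In the eigenbasis,

$$\delta\,(\nabla_JF)_{ij}=s_is_jv_iv_j(v_i^2+v_iv_j+v_j^2)-3F\langle v\rangle q_i\delta_{ij}.$$

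Squaring and summing,

$$G=4\langle v^{-1}\rangle\langle v^3\rangle+8\langle v^2\rangle+6\langle v\rangle^2+18\langle v\rangle^2\sum_jq_j^2-36\langle v\rangle\langle vq\rangle.$$

The last bound in Eq. (5) is immediate. For Eq. (6), the index $i=1$ in $\langle v^{-1}\rangle$ contributes at most 4 to $G$, the next three terms contribute at most 32, and $\langle v\rangle\langle vq\rangle\ge\pi_1^2v_1^2q_1\ge1-2\varepsilon$.

It remains to show that $4\langle v^{-1}\rangle\langle v^3\rangle\le\frac43D+C/v_1$. Let $I=\{i:v_i<v_1/2\}$, $u=\langle1_I\rangle$ and $y=\langle v^{-1}1_I\rangle$. Then

$$\langle v^{-1}\rangle\le y+2/v_1,\qquad\langle v^3\rangle\le1-7u/8.$$

If $y\le4/v_1$, we are done. Otherwise $\langle v^{-3}1_I\rangle\ge y^3\ge8\langle v^{-3}1_{I^c}\rangle$, so that

$$D=\frac{\langle v^{-4}\rangle}{\langle v^{-3}\rangle}\ge\frac89\,\frac{\langle v^{-4}1_I\rangle}{\langle v^{-3}1_I\rangle}\ge\frac{8y}{9u}.$$

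Therefore $4y(1-7u/8)\le\frac92u(1-7u/8)D\le\frac97D$. ∎

Stationarity of $\ln F$ and of $F^{-1/6}$ gives

$$\mathbb E\big[F^{-\sigma}\big(2D+B-(1+\sigma)G\big)\big]=0,\qquad\sigma\in\{0,\tfrac16\}.\tag{8}$$

Since $\frac76\cdot\frac43<2$, Eq. (5) implies $\mathbb E[F^{-\sigma}D]\le C\,\mathbb E[F^{-\sigma}\Xi]$. For $\sigma=\frac16$ we apply Hölder's inequality and $F^{-1/2}\le F^{-1/6}D$. We obtain

$$\mathbb ED\le C\,\mathbb E\Xi,\qquad\mathbb EF^{-1/2}\le\mathbb E[F^{-1/6}D]\le C\,\mathbb E\Xi^{3/2}.\tag{9}$$

### 3.3. Slow drift: proof of Theorem 2

Put $d=\delta N^{2/3}=\theta^{-1/3}$ and $\varrho=d/(d+r_2)$. Since $1/v_j=1/v_1+r_j/d$, we have $v_j\le d/(d+r_j)$. Hence, for every $d$,

$$S\le Y(d^2+\varrho^2).\tag{10}$$

Now let $d$ be small. We compute $\mathbb ES$ and then show that $\mathbb EX\sim\mathbb ES$.

**The mean of $S$.** Lemma 1 gives $\mathbb E[Y^p\varrho^3]\le C_pd^2$ and

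$$\mathbb E\varrho^2=\int_0^\infty\frac{2d^2}{(d+t)^3}\,\mathbb P(r_2\le t)\,dt=a_{1,N}d^2\ln(1/d)+O(d^2).$$

As $0\le1/v_2-1/\varrho=1/v_1-1\le S\le2Y$, we have $0\le\varrho^2-v_2^2\le4Y\varrho^3$. Also $\sum_{j\ge3}v_j^2\le d^2Y(1+r_3^{-2})$, whose mean is $O(d^2)$ by Lemma 1. Together with Eq. (10), this proves

$$\Lambda:=\mathbb ES=a_{1,N}d^2\ln(1/d)+O(d^2),\qquad\mathbb ES^p\le C_pd^2\quad(p\ge2).\tag{11}$$

**Pointwise bounds.** Fix a small $\kappa>0$ and put $Z=(1+S)^2\,1_{S>\kappa}$. By Eq. (11), each moment of $Z$ is at most $C_\kappa d^2$.

On $\{S\le\kappa\}$ we have $1/v_1\le1+\kappa$ and $v_j\le\sqrt\kappa$ for $j\ge2$. Thus $\sum_{j\ge2}w_j/v_j\le2X$, and

$$1-v_1^3\le\sqrt\kappa\,S,\qquad1-\pi_1\le1-w_1\le2\sqrt\kappa\,X,\qquad\sum_{j\ge2}w_jv_j^2\le2\kappa^{3/2}X.$$

It follows that, everywhere,

$$|2D+B-2X+2S|\le C\sqrt\kappa\,(X+S)+CZ,\tag{12}$$

$$G\le C\sqrt\kappa\,(X+S)+\tfrac32X\,1_{F<\kappa}+C_\kappa Z.\tag{13}$$

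Equation (12) comes from Eq. (7). For Eq. (13) there are two cases.

- If $F\ge\kappa$, use Eq. (6) when $S\le\kappa$, and the last bound in Eq. (5) when $S>\kappa$.
- If $F<\kappa$, use $G\le\frac43X+C(1+S)$. When $S\le\kappa$ the second term is at most $X/6$, because $X\ge\kappa^{-1/3}-2$ by Eq. (4).

**The mean of $X$.** First take $\sigma=\frac16$ in Eq. (8), with $\kappa$ a small absolute constant. Since $\frac76\cdot\frac32<2$,

$$\mathbb E[F^{-1/6}X]\le C\,\mathbb E[F^{-1/6}(S+Z)].$$

We have $1\le F^{-1/6}\le D^{1/2}\le1+S+X^{1/2}$. By Eq. (11) and Cauchy–Schwarz, the right side is at most $C\Lambda+Cd\,(\mathbb EX)^{1/2}$. Hence $\mathbb E[F^{-1/6}X]\le C\Lambda$.

Now let $\kappa$ be arbitrarily small. The last estimate gives $\mathbb EX\le C\Lambda$ and $\mathbb E[X;F<\kappa]\le C\kappa^{1/6}\Lambda$. Taking $\sigma=0$ in Eq. (8) and using Eqs. (12) and (13),

$$|\mathbb EX-\Lambda|\le C\kappa^{1/6}\Lambda+C_\kappa d^2.$$

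Let $d\to0$ and then $\kappa\to0$. We find, uniformly in $N$,

$$\overline{\Delta e}\sim\tfrac12\delta\Lambda\sim\tfrac12a_{1,N}N^{-2/3}d^3\ln(1/d),$$

which is Theorem 2. ∎

### 3.4. Fast drift: proof of Theorem 3

Here $1\le\tau\le N$. We write $\gamma=\gamma_\infty(\tau)$ and $\eta=\eta_0\tau^{-2/3}$, where $\eta_0$ is a small absolute constant. The three lemmas of this subsection are proved in Appendix B.

**Lemma 3.** *For every $p\ge1$, $\|\delta\Xi\|_p+\|b-2\|_p\le C_p\eta$. There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le C_p\theta^p$, on which $b\ge2+\eta$ and $\|J\|\le2+\theta^{1/3}\eta/4$.*

The large $N$ counterpart of $\mathcal L$ is the free Ornstein–Uhlenbeck operator

$$Lf(x)=-xf'(x)+2\int\frac{f(y)-f(x)-(y-x)f'(x)}{(y-x)^2}\,\rho(y)\,dy.$$

On $R=(\zeta-x)^{-1}$ it acts by

$$LR=R-(\zeta-2m)R^2.\tag{14}$$

Let $U_k(2\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$. Expanding $R=\sum_km^{k+1}U_k$ in Eq. (14) shows that $LU_k=-kU_k$.

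The numbers $\varphi_n=\mathsf J_{\nu+n}(4\tau)$ satisfy $\varphi_0=0$. They are positive for $n\ge1$, since the first Bessel zero increases with the order. Define the entire function

$$\phi(x)=\frac{\sum_{n\ge1}\varphi_nU_{n-1}(x)}{\sum_{n\ge1}n\varphi_n},\qquad\phi(2)=1.$$

The Bessel recurrence $\varphi_{n-1}+\varphi_{n+1}=\frac{\nu+n}{2\tau}\varphi_n$ is equivalent to

$$L\phi=2\tau(\gamma-x)\phi.\tag{15}$$

At $x=2$ this gives $\gamma<2$. Hence $2-\gamma\asymp\eta$, by Eq. (2) and continuity.

Let $\mathcal C_y$ be the ellipse with foci $\pm2$ through $2+y$.

**Lemma 4.** *For $y\ge\eta$, $|\phi|\le\exp(C\tau y^{3/2})$ on and inside $\mathcal C_y$. For $x\in[-2,2]$, $\phi(x)\ge c\,\psi(x)$, where $\psi(x)=\eta^3/(2+\eta-x)^3$.*

Put $H=s\cdot\phi(J)s$ and $\mathcal R=\mathcal L\phi(J)-(L\phi)(J)$.

**Lemma 5.** *There are $\theta_0>0$ and $c_0\in(0,1]$ such that $\mathbb E\|\mathcal R\|+\mathbb E\,\Gamma(H)\le C\tau\eta\,\theta^{c_0}$ for $\theta\le\theta_0$.*

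By Eq. (9), Lemma 3 and (G3),

$$\overline{\Delta e}\le C\eta,\qquad|\gamma_N-2|\le C\eta.\tag{16}$$

This proves Theorem 3 for $\theta\ge\theta_0$, so assume $\theta\le\theta_0$.

Let $M=(\eta/\delta)^3F$. Equation (15) and Lemma 2 give

$$\mathcal AH=2(\gamma-z)H+\tau^{-1}s\cdot\mathcal Rs,\qquad\mathcal AM=[\,2(b-z)+\delta B\,]M.$$

Equations (5) and (9), with Lemma 3, give $\mathbb EM^{-1/2}\le C$ and $\mathbb E[(b-z)M^{-1/6}]\le C\eta$. Using also Hölder's inequality and $\delta G\le4\eta M^{-1/3}+C\delta$, we get

$$\mathbb E\big[|\gamma-z|M^{-1/6}\big]\le C\eta,\qquad\big\|\,|b-\gamma|+\delta|B|+\delta G\,\big\|_{3/2}\le C\eta.\tag{17}$$

We would like to use $\ln H$ as a test function, but $H$ can vanish. Instead, take $\kappa=\theta^{c_0/6}$ and

$$\Sigma=H^2+\kappa^2M^2+\kappa^4,\qquad\alpha=\frac{\kappa^2M^2}\Sigma,\qquad\alpha_0=\frac{\kappa^4}\Sigma\le\Big(\frac\kappa M\Big)^{1/6}.$$

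The Hessian of $\frac12\ln\Sigma$ in the variables $(H,\kappa M)$ has norm at most $1/\Sigma$. Therefore

$$\Big|\tfrac12\mathcal A\ln\Sigma-2(\gamma-z)\Big|\le2\alpha_0|\gamma-z|+\alpha\big(2|b-\gamma|+\delta|B|+\delta G\big)+\frac{\|\mathcal R\|+\Gamma(H)}{\tau\kappa^4}.\tag{18}$$

By Lemma 4 and Cauchy's estimate, $\phi$ is $(C/\eta)$-Lipschitz on $|x|\le2+\eta/4$. So is $\psi$. On $\mathcal G$ we thus have $\phi(\lambda_i)\ge c\,\psi(\lambda_i)-C\theta^{1/3}$ for every $i$. Since $b\ge2+\eta$ there, $H\ge cM-C\theta^{1/3}$.

As $\theta^{1/3}\le\kappa^2$, it follows that $\alpha\le C\kappa^2$ on $\mathcal G$, and so $\|\alpha\|_3\le C\kappa^2$. Averaging Eq. (18) and using Eq. (17) and Lemma 5,

$$|\gamma-\gamma_N|\le C\eta\,\big(\kappa^{1/6}+\kappa^2+\theta^{c_0}\kappa^{-4}\big)\le C\eta\,\theta^{c_0/36}.$$

The last assertion of Theorem 3 follows from Eq. (2) and $\mathbb E\lambda_1=2+O(N^{-2/3})$. ∎

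### 3.5. The crossover: proof of Theorem 1

Theorems 2 and 3, with $2-\gamma_\infty\asymp\tau^{-2/3}$, cover all sufficiently large and all sufficiently small $\theta$. It remains to show that $\overline{\Delta e}\asymp N^{-2/3}$ for $\theta$ in a compact subset of $(0,\infty)$.

The upper bound is Eq. (16) when $\theta\le1$. When $\theta\ge1$, it follows from Eq. (9) and $\Xi\le2(1+2Y)^2$.

For the lower bound, fix a large constant $\theta'\ge\theta$. Construct the quantities of Section 3.2 with $\tau'=\theta'N$ in place of $\tau$, and mark them with primes. We keep the stationary law belonging to $\tau$.

The quantity $\mathcal SF'$ is twice the covariance of $\lambda_i$ and $v_i'^3$ under the weights $w_i$, so it is nonnegative. By stationarity,

$$\mathbb E\,(\mathcal S+\mathcal L/\tau')\ln F'=(1-\tau/\tau')\,\mathbb E\,\mathcal S\ln F'\ge0.$$

Thus $\mathbb E[2D'+B']\ge\mathbb EG'\ge0$. Equation (12) holds pointwise, and Eq. (11) involves only $J$. They give $\mathbb EX'\ge\Lambda'/2$ if $\theta'$ is large enough. Hence $\overline{\Delta e}=\frac12\delta'\,\mathbb EX'\ge cN^{-2/3}$. ∎

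## 4. Conclusion

The finite spherical spin glass follows its ground state energy to well within a level spacing only if the couplings decorrelate on times much longer than $N$. This exceeds the static relaxation time by a factor $N^{1/3}$. Even then the lag is not proportional to $1/\tau$, because all scales of gaps between $(N\tau)^{-1/3}$ and $N^{-2/3}$ contribute equally. The resulting logarithm is the stationary counterpart of the $t^{-2}$ response found by FPS.

It is natural to expect that $N^{2/3}\overline{\Delta e}$ converges to a function of $\theta=\tau/N$. We have not proved this. Our results bound every subsequential limit and determine its asymptotics at both ends. The extension to positive temperature is also left open.

## Appendix A. Small gaps at the edge

We prove Lemma 1. On $x_1>\dots>x_N$ the joint density is

$$P\propto\prod_{i<j}(x_i-x_j)\prod_ie^{-V(x_i)},\qquad V'(x)=N^{1/3}+\tfrac12N^{-1/3}x.$$

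By (G2) at $\zeta=2+iN^{-2/3}$, the variable $\sum_j(i-x_j)^{-1}-N^{1/3}$ is bounded in every $L^p$. (For bounded $N$ this is trivial.) Taking imaginary parts, so is $Y_0=\sum_j(1+x_j^2)^{-1}$. By (G3), so is $Y\le2(1+x_2^2)Y_0$.

Condition on $x_2,\dots,x_N$, which fixes $Y$. Call $j\ge3$ *near* if $x_2-x_j\le1$, and *far* otherwise. The conditional density of $r=r_2$ is

$$\mathcal Z^{-1}\,r\,\Pi(r)\,e^{W(r)},\qquad\Pi(r)=\prod_{\rm near}\Big(1+\frac r{x_2-x_j}\Big),$$

where $W(0)=0$ and $W'(r)=\sum_{\rm far}(x_2+r-x_j)^{-1}-V'(x_2+r)$.

For $0\le r\le1$, each far term differs from $(i-x_j)^{-1}$ by at most $(2+|x_2|)^2/(1+x_j^2)$. The same quantity bounds $|i-x_j|^{-1}$ for the other $j\ge2$. Hence $K=\sup_{[0,1]}|W'|$ is bounded in every $L^p$.

Put $r_0=1/(2+K)$. Integrating over $[r_0,2r_0]$ gives $\mathcal Z\ge c\,r_0^2\,\Pi(r_0)$. Since $\Pi$ has nonnegative coefficients,

$$|\Pi(r)e^{W(r)}-1|\le C(r/r_0)\,\Pi(r_0)\qquad(r\le r_0).$$

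The conditional probability of $r_2\le t$ therefore equals $t^2/(2\mathcal Z)+O(t^3/r_0^3)$, and it is at most $Ct^2/r_0^2$.

If $x_2-x_3\le t\le r_0$, the factor $j=3$ gives $\Pi(r)\le(2t/r_0)\Pi(r_0)$ for $r\le t$. So the conditional probability of $r_3\le t$ is at most $Ct^3/r_0^3$. All three statements are trivial for $t>r_0$.

Averaging proves the estimates of Lemma 1, with $a=\mathbb E\mathcal Z^{-1}>0$ in place of $a_{1,N}$. This constant is the integral of $P/(x_1-x_2)$ over the wall $x_1=x_2$, with respect to $dx_2\cdots dx_N$.

To compute it we use an identity of Calogero–Sutherland type:

$$\partial_1^2P-2\sum_{j\ge2}\partial_j\frac P{x_1-x_j}=\big[V'(x_1)^2-(2N-1)V''\big]P.$$

To check it, put $S_k=\sum_{j\ge2}(x_1-x_j)^{-k}$. Then $\partial_1^2P/P=(S_1-V'(x_1))^2-S_2-V''$, and the sum over $j$ divided by $P$ is $\frac12(S_1^2-S_2)-V'(x_1)S_1+(N-1)V''$.

Integrate the identity over the ordered region. The first term gives $-a$ and the term $j=2$ gives $-2a$. The others give zero, because $P/(x_1-x_j)$ vanishes at $x_j=x_{j\pm1}$. Since $V'(x_1)=\frac12N^{1/3}\lambda_1$, we obtain $a=a_{1,N}$.

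Finally, (G3) gives $a_{1,N}\to-\mathbb E\chi/3>0$, and hence $\inf_Na_{1,N}>0$. ∎

## Appendix B. Estimates for fast drift

**Proof of Lemma 3.** Let $\mathcal G$ be the event that $\|J\|\le2+\theta^{1/3}\eta/4$ and that $|m_N-m|\le\sqrt\eta/10$ at both $2+i\eta$ and $2+4i\eta$. Since $N\eta^{3/2}\asymp1/\theta$, (G1) and (G2) give $\mathbb P(\mathcal G^c)\le C_p\theta^p$. Put

$$Q(y)=-\frac{\operatorname{Im}m_N(2+iy)}y=\frac1N\sum_j\frac1{(2-\lambda_j)^2+y^2}.$$

As $-\operatorname{Im}m(2+iy)\sim\sqrt{y/2}$ when $y\to0$, for small $\eta_0$ we have on $\mathcal G$

$$Q(\eta)\le\eta^{-1/2},\qquad Q(\eta)-Q(4\eta)\ge\tfrac15\eta^{-1/2}.$$

Comparing term by term, $Q(\eta)-Q(4\eta)\le C\eta N^{-1}\operatorname{Tr}(2+\eta-J)^{-3}$, with $C$ independent of $\eta_0$. For small $\eta_0$ this trace therefore exceeds $N\tau$, so $b\ge2+\eta$.

Consequently, on $\mathcal G$ we have $v_1/\delta\le2/\eta$ and $\delta t_2\le CQ(\eta)/\tau\le C\eta$. This gives $\delta\Xi\le C\eta$ there. Off $\mathcal G$, Eq. (10) gives $\delta\Xi\le C\eta\,\theta^{-4/3}Y^2$. Hölder's inequality yields $\|\delta\Xi\|_p\le C_p\eta$. Finally, $|b-2|\le|\lambda_1-2|+\delta\Xi$. ∎

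**Proof of Lemma 4.** Write $2+y=2\cosh t$, so that $t\le\sqrt y$. By Eq. (15), the mean of $n-1$ under the weights $\varphi_nU_{n-1}(2+y)$ is $2\tau(2+y-\gamma)\le C\tau y$. Since $n\ge e^{-(n-1)t}U_{n-1}(2+y)$, Jensen's inequality gives

$$1\ge\phi(2+y)\,e^{-C\tau yt}.$$

The upper bound follows, because $|U_k|\le U_k(2+y)$ on and inside $\mathcal C_y$.

For the lower bound, suppose that a smooth $f\ge0$ on $[-2,2]$ vanishes at $x_0$. Then

$$Lf(x_0)=2\int\frac{f(y)\,\rho(y)}{(y-x_0)^2}\,dy.\tag{B.1}$$

Indeed, either $f'(x_0)=0$, or $x_0=\pm2$ and the derivative terms cancel because $m(\pm2)=\pm1$.

By Eqs. (15) and (B.1), $\min_{[-2,2]}\phi$ is never zero, for any $\tau>0$. This minimum is continuous in $\tau$. It tends to 1 as $\tau\to0$, by the power series of the Bessel functions. So $\phi>0$ on $[-2,2]$.

Let $\mu>0$ be the minimum of $\phi/\psi$ on $[-2,2]$, attained at $x_0$. Put $f=\phi-\mu\psi$ and $\ell_0=2+\eta-x_0$. Differentiating Eq. (14) twice at $\zeta=2+\eta$, with $\zeta-2m=\sqrt{\zeta^2-4}$, gives $|L\psi(x_0)|\le C\eta^{3/2}\ell_0^{-2}$. With Eq. (15), this yields

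$$Lf(x_0)\le C\mu\,\eta^{3/2}\ell_0^{-2}.$$

On the other hand, $\phi(2)=1$ and $|\phi'|\le C/\eta$. If $\mu\le\frac14$, then $f\ge\frac14$ on $[2-c\eta,2]$, and Eq. (B.1) gives $Lf(x_0)\ge c\,\eta^{3/2}\ell_0^{-2}$. Hence $\mu\ge c$. ∎

**Proof of Lemma 5.** Let $y\ge\eta$ and $\mathcal E_y=\{\|J\|\le2+y/4\}$. On this event, Eqs. (3) and (14) give

$$\mathcal R=\frac1{2\pi i}\oint_{\mathcal C_y}\phi(\zeta)\Big[2(m_N-m)R_\zeta^2+\tfrac2NR_\zeta^3\Big]d\zeta.$$

Let $\ell$ be the distance from $\zeta\in\mathcal C_y$ to $[-2,2]$. Then $\ell\ge y$ and $\|R_\zeta\|\le2/\ell$. By Lemma 4 and Cauchy's estimate for $\phi'$, on $\mathcal E_y$ we have

$$\|\mathcal R\|+\Gamma(H)\le Ce^{C\tau y^{3/2}}\Big(I_y+\frac1{Ny^2}\Big),\qquad I_y=1_{\mathcal E_y}\oint_{\mathcal C_y}\Big(\frac{|m_N-m|}{\ell^2}+\frac1{N\ell^3}\Big)|d\zeta|.\tag{B.2}$$

Fix a small constant $y_1$, and take $\eta_0\le y_1$. For $y\ge y_1$ we trivially have $I_y\le C$. We claim that

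$$\|I_y\|_2\le Cy^{-1/2}(Ny^{3/2})^{-c_0}\qquad(\eta\le y\le y_1).\tag{B.3}$$

Parametrize $\mathcal C_y$ by $\zeta=2\cosh(t+i\vartheta)$, where $t\asymp\sqrt y$. Then $\ell\ge ct(t+|\sin\vartheta|)$ and $|d\zeta|\le C(t+|\sin\vartheta|)\,d\vartheta$, so that

$$\oint\ell^{-3}|d\zeta|\le Cy^{-2}.$$

This controls the second term of $I_y$. It also controls the first term wherever (G2) applies, since there $\ell\le\sqrt2\,|\operatorname{Im}\zeta|$.

There remain two end arcs of length $O(y)$. By symmetry, consider the right one, and set

$$f(u)=y^{-1/2}(m_N-m)(2+yu),\qquad\Omega=\{\tfrac12<|u|<2,\ \operatorname{Re}u>0\}.$$

The arc lies in the fixed compact set $\mathcal K=\{1\le|u|\le\sqrt2,\ |\arg u|\le\pi/4\}$.

On $\mathcal E_y$ the function $f$ is analytic in $\Omega$. For $u\in\Omega$ and $\lambda\le2+y/4$ we have $|2+yu-\lambda|\ge c|2+iy-\lambda|$. Thus

$$|m_N(2+yu)-m_N(2+iy)|\le C|\operatorname{Im}m_N(2+iy)|,$$

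and likewise for $m$. It follows that $\sup_\Omega|f|\le C(1+|f(i)|)$, which is bounded in $L^2$ by (G2).

Fix a closed disc $\mathcal D\subset\Omega\cap\{\operatorname{Im}u>\operatorname{Re}u\}$. By (G2) and the mean value inequality, $\|\sup_{\mathcal D}|f|\,\|_2\le C/(Ny^{3/2})$. The two-constants theorem gives an absolute $c_0\in(0,1)$ such that

$$\sup_{\mathcal K}|f|\le\big(\sup_{\mathcal D}|f|\big)^{c_0}\big(\sup_\Omega|f|\big)^{1-c_0}.$$

The arc contributes at most $Cy^{-1/2}\sup_{\mathcal K}|f|$ to $I_y$, so Hölder's inequality proves Eq. (B.3).

Finally, apply Eq. (B.2) with the smallest $y=2^k\eta$, $k\ge0$, for which $\mathcal E_y$ holds. The term $k=0$ has mean at most $C\eta^{-1/2}\theta^{c_0}$. By Cauchy–Schwarz and (G1), the others contribute at most

$$C\eta^{-1/2}\sum_{k\ge1}\exp\big[(C\tau-cN)(2^k\eta)^{3/2}\big]\le C\eta^{-1/2}\theta$$

when $\theta\le\theta_0$. Since $\eta^{-1/2}\asymp\tau\eta$, the lemma follows. ∎
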